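# A faster max-cut algorithm for planar graphs with integer weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the MAX-CUT problem, the nodes of an edge-weighted graph are to be split into two sides so that the edges between the sides are as heavy as possible. For planar graphs with $n$ nodes, the best published running time is $O(n^{3/2}\log n)$. We give a randomized algorithm for planar graphs whose weights are integers, of either sign, with absolute value at most $W$. It always returns a maximum cut, and its expected running time, with unit-cost arithmetic, is $n^{5/4+o(1)}\log(2W)$. This is a polynomial improvement whenever $\log W\le n^{1/4-\Omega(1)}$. The same bound holds for minimum-weight perfect matching in planar graphs with such weights.

## 1 Introduction

Maximum cuts in planar graphs describe ground states of two-dimensional spin glasses and optimal layer assignments in circuit design [1]. The problem is NP-hard in general, but planar duality turns it into a matching problem.

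Hadlock [2] used this connection for nonnegative weights. In 1990, Barahona [3] and Shih, Wu, and Kuo [4] reached time $O(n^{3/2}\log n)$ for arbitrary weights, using the separator method of Lipton and Tarjan [5]. Liers and Pardella [6] obtained the same bound with a smaller matching graph. It is still the bound quoted in recent work [7, 8].

Progress on matching has not changed the exponent. The scaling algorithms of Gabow and Tarjan [9] and of Duan, Pettie, and Su [10] give at best $O(n^{3/2}\log(nW))$ on planar graphs. Faster methods exist for unweighted matching, in planar [11] and now also in general graphs [12], and for weighted bipartite matching [13–16]. The instances arising from cuts are both weighted and non-bipartite.

In this work, we lower the exponent to $5/4$ for integer weights of absolute value at most $W$. Our algorithm is of Las Vegas type and takes expected time $n^{5/4+o(1)}\log(2W)$. Unlike the bound in [6], ours depends on the weights, and for real weights we obtain only an additive approximation.

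The main step finds many nearly shortest augmenting paths that overlap little. We show that such a path, with good probability, splits into a middle part confined to a small region and two outer parts that lie in an ordinary flow network. We sample the middle parts locally and compute the outer parts together by minimum-cost flows.

Several ingredients are borrowed. The separate treatment of large and small blossoms, and the postponement of a few free nodes, come from [10]. Extra length on separator nodes was used for bipartite graphs in [13, 14]. The splitting of paths is inspired by the bridges of Micali and Vazirani [17]. Doubling lengths along used paths follows Garg and Könemann [18], the sampling is in the spirit of Clarkson [19], and the truncation of costs in that of Tardos [20].

Section 2 fixes notation and Section 3 describes the algorithm. Sections 4 and 5 prove its correctness and its running time. Section 6 gives some variants.

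## 2 Preliminaries

The input graph $G$ is simple and planar, with integer weights $|w(e)|\le W$, where $W\ge1$. Operations on numbers of $O(\log(nW))$ bits take unit time. The notation $\tilde O$ hides powers of $\log n$, and $\delta(U)$ is the set of edges leaving $U$. The *congestion* of a family of paths is the largest number of them through one node.

**States.** Matchings may contain loops. A loop at $v$ covers only $v$ and belongs to $\delta(U)$ whenever $v\in U$. Let $\mathrm{OPT}(c)$ be the minimum cost of a perfect matching under costs $c$.

A *state* consists of a matching $M$, a laminar family of blossoms in the sense of Edmonds [21], and duals $z(B)$ on blossoms and single nodes. Blossom duals are nonnegative. Every *slack*
$$s(e)=c(e)-\sum_{B:\,e\in\delta(B)}z(B)$$
is nonnegative, and it is zero on $M$ and on the odd cycles defining the blossoms. The *base* of a blossom is its only node not matched to another of its nodes. Paths through a contracted blossom are lifted along these cycles as usual. A *top set* is a maximal blossom or a node in no blossom.

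Put $y(v)=\sum_{B\ni v}z(B)$ and $|z|=\sum_Bz(B)$. Uncovered nodes are called *free*. We have
$$|z|=c(M)+\sum_{v\text{ free}}y(v)\le \mathrm{OPT}(c).\tag{1}$$
In particular, a *perfect* state, meaning one without free nodes, is optimal.

**Lengths.** Suppose there are no loops. For a matching $N$, let $d_N(B)$ count the nodes of $B$ not matched inside $B$. The *length* of $N$ is
$$\ell(N)=s(N)+\sum_{\text{blossoms }B}z(B)\,(d_N(B)-1)=c(N)-c(M)-y(V(N))+y(V(M)).\tag{2}$$
All terms of the middle expression are nonnegative. For an alternating path $P$ such that $M\oplus P$ is a matching, put $\ell(P)=\ell(M\oplus P)$. Paths are always simple.

A loopless state is *rooted* if its free nodes, the *roots*, have degree one. Then
$$d_{M\oplus P}(B)-1=|(P\setminus M)\cap\delta(B)|-|P\cap M\cap\delta(B)|+\#\{\text{ends of }P\text{ in }B\}.\tag{3}$$
Hence, if a path is cut at nodes lying in no blossom, its length splits into nonnegative parts. An augmenting path is *proper* for $B$ if (3) is zero. It then misses $B$ or passes through it once, using the matched edge at the base. We write $L$ for the least length of an augmenting path.

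**Searches.** Edmonds' search grows a forest of top sets, joined by edges of zero slack, from chosen free nodes. As time passes, duals of outer sets rise and duals of inner sets fall, at unit rate. The search halts on finding an augmenting path of current length zero. With $m$ edges it takes time $\tilde O(m)$ [22]. We use these standard properties:

- Outer nodes stay outer, and mates enter and leave the forest together.
- Every blossom that is not outer was present at the start.
- Every outer node is joined to its root by an even alternating path of current length zero.

By (2), a search from all roots halts at time $L/2$. Likewise, in a search from a single node, the shortest even alternating path to $v$ has initial length $\theta-y_\theta(v)+y_0(v)$ if $v$ is outer at time $\theta$. There is no such path if $v$ never becomes outer.

**Peeling.** In a rooted state, a matched edge inside no blossom may carry a *toll*, which is added to the length of every path using it. To *peel* a non-root top set $B$ by $h$, lower $z(B)$ and the cost of its matched edge by $h$, and raise the toll of that edge by $h$. For a blossom we require $h\le z(B)$, and we dissolve it when $z(B)=0$.

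Augmenting paths through that edge become longer by $2h$, the *charge*. The others keep their length. To peel *at a node* by $h$, peel the successive top sets containing it by a total of $h$.

Before a search, each edge $uv$ with a positive toll is replaced by a path $u,\bar u,\bar v,v$. Its end edges are matched, and its middle edge has the toll as its slack. We write $\mathrm{dist}$ for ordinary graph distance with slacks as edge weights. Peeling $B$ by $h$ adds $h$ to the weight of every edge of $\delta(B)$. The length of an augmenting path is at least its weight.

**Tools.** We use four known results.

1. In a planar graph, $O(n/\sqrt r)$ nodes whose removal leaves components of at most $r$ nodes can be found in time $\tilde O(n)$ [5].
2. A maximum-cardinality matching in a planar graph can be found in expected time $\tilde O(n^{1.19})$ [11]. One search verifies the result.
3. Minimum-cost flows with integer data of polylogarithmic bit length can be found in time $m^{1+o(1)}$ [16]. Shortest paths in their residual networks take expected time $\tilde O(m)$ [23].
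4. Given a digraph with nonnegative costs and a sink, the least cost of two arc-disjoint paths from $v$ to the sink can be found for all $v$ together in time $\tilde O(m)$ [24].

## 3 The Algorithm

We first triangulate $G$ with edges of weight zero and take the dual. Following Fisher [25], we replace each dual node by a triangle with edges of cost zero. Each dual edge has the weight of its primal edge as its cost. Each node gets a loop of cost $1+2\sum_e|w(e)|$. This gives a planar graph $H$ of degree three, loops aside, with costs $c$. Let $n_0$ be its size. Within a procedure, $n$ is the size of the graph at hand.

We work with states for perturbed costs $\tilde c$ and call $\|\tilde c-c\|_1$ the *error*. The *trivial state* has $z(v)=-\|c\|_\infty$ and matches every loop at cost $z(v)$. Its error is at most $g=2n\|c\|_\infty$.

The main loop starts from this state. While $g\ge1$, it replaces $c$ by
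$$c'(e)=\min\{s(e),2g\}+\sum_{\text{blossoms }B:\,e\in\delta(B)}\min\{z(B),2g\}+c(e)-\tilde c(e),\tag{4}$$
calls SOLVE to obtain a perfect state with error at most $g/2$, and halves $g$. Finally it returns the edges of $G$ whose duals are unmatched.

### 3.1 Scaling

SOLVE returns a perfect state within a prescribed error. If $n\le n_0^{1/4}$, or $n$ is below a suitable constant, it runs Edmonds' algorithm.

Otherwise, call a blossom *large* if it has more than $n^{3/4}$ nodes. SOLVE starts from the trivial state with its own bound $g$. It maintains a perfect state in which both the error and the sum of the duals of large blossoms are at most $g$. Each *scale* halves $g$ as follows.

1. Delete the large blossoms and their duals. Lower each $z(v)$ by $\sum_{e\ni v}|c(e)-\tilde c(e)|$. Let $\bar y$ denote the resulting values $y$.
2. For each top set $B$, call SOLVE on $H[B]$ with edge costs $c$, loop costs $\bar y$, and error $g|B|/(1000n)$. Unite the states and remove all loops from the matching. Edges inside the sets keep their returned costs. Every other edge, and every loop, gets cost $c(e)$ plus the absolute errors that the calls made on the loops at its ends.
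3. While the number $f$ of free nodes exceeds $20n^{1/4}$, perform a *step*, described below.
4. For each remaining free node, lower both $c$ and $\tilde c$ on its loop by the slack, and match that loop.

After the last scale, we restore the costs changed in item 4 and unmatch those loops. We then cover the free nodes by one search each.

For a step, put $\Delta=g/(\gamma f)$, where $\gamma$ is a polylogarithmic factor fixed in Section 4. We extend $H$ to a loopless graph $H^+$ with a rooted state.

- An unmatched loop becomes an edge of the same slack to a new root.
- A node $v$ that is free or covered by its loop receives a *tail* $v,v',v''$ of zero slack. The edge $vv'$ is matched and $v''$ is a root.

Roots on tails of free nodes are *active*, and all other roots are *passive*. We add $\Delta$ to the slack at every passive root. Then we call the procedure PACK with $\Lambda=3\Delta/2$ and $Q=\lfloor\eta f\rfloor$, for a small constant $\eta>0$. It returns either $Q$ augmenting paths or a peeled state with $L>\Lambda$.

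*Primal step.* If PACK returns paths, go back to the unpeeled state. While some path is improper for a maximal blossom, delete that blossom and its dual. Contract the remaining blossoms. In the union of the matching and the paths, find a matching that covers all non-roots and as many active roots as possible. Translate it to $H$, and lower the cost of each of its edges by its slack.

*Dual step.* If PACK returns a peeled state, remove the extra $\Delta$ at the passive roots and search from the active roots for time $\Delta/2$. Remove all added nodes. Reset the costs of matched edges and loops so that their slacks are zero.

### 3.2 Packing short paths

We first define *penalties*. A *chain* is a maximal nested family of blossoms with the same value $\lfloor\log_2|B|\rfloor$, or a single non-root node. Every blossom lies in exactly one chain.

To *penalize* a batch of paths of lengths at most $A$, consider the non-root top sets that they meet. Peel the chain of each such set, from the outside in, by $p+A/n$ or until it is used up. Here $p$ is the amount by which earlier penalties have peeled this chain.

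Let $K$ be a large constant, and put
$$r=(n/Q)^{4/3},\qquad T_4=\Lambda(Q/n)^{1/3},\qquad T_i=T_4/K^{4-i}\quad(0\le i\le3).$$
Also put $k=\lceil\log_2n\rceil+1$ and $\varepsilon=T_0/(10k)$. PACK proceeds as follows, and stops as soon as it has collected $Q$ paths.

1. In each minimal blossom with more than $r$ nodes, peel at one node by $2\Lambda$. Call the resulting top sets *groups*.
2. Find a set $S$ of $O(n/\sqrt r)$ nodes whose removal leaves components of at most $r$ nodes. Replace any root in $S$ by its neighbor. Peel at each node of $S$ by $T_4$.
3. While $L\le\Lambda$, run a *phase*. Fix $\lambda_i=L+T_0-5i\varepsilon$ for $0\le i\le k$. For $i=1,\dots,k$, run $R$ rounds with threshold $\lambda_i$, skipping them once $L>\lambda_i$. Collect the paths of each round and penalize them with $A=2\Lambda$.

The number $R$ is polylogarithmic and is fixed in Section 5. A *round* with threshold $\lambda\in[L,L+T_0]$ looks for many paths of length at most $\lambda+4\varepsilon$. It uses the following random model.

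### 3.3 The model

We subdivide the edges with tolls. Each new node counts as a member of the group and component of its mate. All random choices are uniform and independent.

**Clusters.** Choose $\varrho\in[0,T_4/2]$, and call $v$ *near* if $\mathrm{dist}(v,S)\le\varrho$. The near nodes of one group form a cluster. So do the other nodes of one component left by $S$. We discard the near clusters of groups with more than $r$ original nodes. The remaining clusters have at most $2r$ nodes.

**Forward search.** Add $T_4$ to the slack at every root, and accordingly $2T_4$ to $L$ and $\lambda$. Search from all roots. Choose $\theta_2\in[L/2-T_1,L/2]$, and put
$$\theta_1=\theta_2-5T_2\ge0,\qquad\lambda'=\lambda-2\theta_2\le3T_1 .$$
Subscripts $0,1,2$ refer to the times $0,\theta_1,\theta_2$. The *age* $\alpha_\theta(v)$ is the total time that $v$ has spent in the forest up to time $\theta$.

**Contraction.** Take the state at time $\theta_2$ and contract every outer top set. Choose $d\in[0,T_2]$. For each other node, list its blossoms from the outside in, and contract the first one, if any, at which their duals sum to more than $d$.

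Call the resulting graph $H'$ and its nodes *supernodes*. It inherits a state with the same slacks. The blossoms containing any one supernode have total dual at most $T_2$. A supernode is *deep* if it contains a node that was outer at time $\theta_1$. Roots are deep, and deep supernodes lie in no blossom of $H'$.

**Bands.** Choose $\xi\in[0,T_3]$. A supernode with base $b$ has *band* $\lfloor(\alpha_1(b)+\xi)/T_3\rfloor$, except that roots have band $\infty$. Mates have equal bands, as do the members of a blossom of $H'$. Delete each edge between different bands whose end in the higher band is not deep.

**Network.** In a copy of $H'$, match every root to a new leaf. Attach a new free leaf to every deep supernode. All new edges have zero slack. Choose $\sigma\in[3T_2,4T_2]$ and run the *backward search* from the free leaves until time $\sigma$.

The top sets of its forest, together with a sink, form a network. It has these arcs of capacity one:

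- from each inner set to its mate, at cost zero;
- from an outer set to an inner set along each unmatched edge, at its current slack;
- from the mate of each root of $H'$ to the sink, at cost zero.

Every network node also has an uncapacitated *drop arc* to the sink, of cost $T_2$.

**Zone graph.** The graph $Z$ contains the non-root supernodes whose bases lie in retained clusters, with their matched edges and blossoms from $H'$. Call an end of an edge *local* if it lies in the same cluster as the base of its supernode.

- An unmatched edge is kept if both ends are local, in one cluster and in one band.
- An unmatched edge from a deep supernode $x$ to a local end in $Z$ of lower band becomes an edge to a new root. This root is a *terminal* with *port* $x$.
- Each edge between two deep supernodes gives a separate path of three edges, with the middle one matched and the same total slack. Its ends are terminals whose ports are the two supernodes.

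Thus $Z$ has a rooted state. Since $H^+$ has bounded degree, each component of $Z$ has $O(r)$ edges.

### 3.4 Sampling

Let $D(a,b)$ be the current least length of an augmenting path in $Z$ between terminals $a$ and $b$. For a multiset $X$ of terminals, let $\rho(X)$ be the least cost of sending one unit from the port of each to the sink. Put $\rho(Y\mid X)=\rho(X+Y)-\rho(X)$. The *value* of a pair is
$$D(a,b)+\rho(a,b\mid X)=D(a,b)+\rho(a\mid X)+\rho(b\mid X)+I(a,b),$$
where this equation defines $I(a,b)$.

A *trial of size $q$* builds a fresh model, sets $X=\emptyset$, and runs $J=\Theta(\log^3n)$ iterations. Put $\varepsilon'=\varepsilon/(2J)$. In iteration $j$, a pair is *live* if its value at the start of the iteration, with $I$ rounded up to a multiple of $\varepsilon'$, is at most $\lambda'+2\varepsilon-j\varepsilon'$. The trial ends if no pair is live. Otherwise the iteration does the following.

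1. Draw $q$ pairs $(a_i,b_i)$ independently. Here $b_i$ is uniform among the terminals with a live partner, and $a_i$ is uniform among its live partners.
2. For $i=1,\dots,q$, put $v_i=\min\{D(a_i,b_i),T_2\}$. If $v_i<T_2$, record a shortest path and penalize it in $Z$, with $A=T_2$.
3. Compute a cheapest flow for these $2q$ terminals alone. Add to $v_i$ the costs of the two flow paths belonging to pair $i$.
4. For each $i$ with $v_i\le\lambda'+4\varepsilon$, join the recorded path to the two flow paths and lift the result.
5. Add all $2q$ terminals to $X$.

The trial *succeeds*, and returns these paths, if some iteration produces at least $q\varepsilon/(2T_0)$ of them.

A round tries $q=1,2,4,\dots$, with $\Theta(\log n)$ trials each. It stops when all trials of one size fail or a trial produces $Q$ paths. It returns the paths of its last success. If there was none, it returns one shortest augmenting path.

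## 4 Correctness of the Algorithm

### 4.1 The model produces augmenting paths

**Lemma 1.** *An alternating path of $H'$ between two deep supernodes whose end edges are matched has length at least $10T_2$. The backward search does not halt, and each deep supernode remains an inner top set throughout it.*

*Proof.* Lift the path so that it ends at nodes that were outer at time $\theta_1$. By (2), its lengths satisfy $\ell_2=\ell_1+10T_2\ge10T_2$.

Each deep supernode becomes inner at time zero of the backward search. Suppose that one becomes outer, or that the search halts, by time $4T_2$. By (2), we obtain a path of the above kind with initial length at most $8T_2$, a contradiction. □

**Lemma 2.** *An augmenting path of $Z$, together with two arc-disjoint paths from its ports to the sink that avoid drop arcs, gives an augmenting path of $H'$. Its length is at most the length of the first path plus the costs of the other two.*

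*Proof.* Apart from drop arcs, an inner set has one outgoing arc and an outer set has at most one incoming arc. The two network paths therefore lift to disjoint alternating paths from the ports to roots.

Extend each by the leaves at its two ends. These are outer throughout the backward search, so by (2) its length never changes. At time $\sigma$ that length equals its cost in the network.

By Lemma 1, these paths leave deep supernodes only along matched edges. By the deletion rule, their bands never decrease. The interior of the path in $Z$ lies in a single band below both ports, or represents a single edge. The three paths thus meet only at the ports, where their lengths add. Tolls in $Z$ only overestimate the middle length. □

Passing from $H'$ back to time zero adds $2\theta_2$ to the length. A pair with no recorded path, or with a dropped terminal, has $v_i\ge T_2>\lambda'+4\varepsilon$. Hence a round returns only augmenting paths of length at most $\lambda+4\varepsilon$. Since $L\ge\lambda-T_0$, we also have
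$$v_i\ge\lambda'-T_0\quad\text{for all }i.\tag{5}$$

### 4.2 Congestion and charge

**Lemma 3.** *Suppose that batches with $q$ augmenting paths in total are penalized. Assume that each batch has congestion at most $c_0$ and current lengths at most $A$. Then the total charge is at most $4qA$, and the total congestion is $O(c_0\log^2n)$.*

*Proof.* A path that meets the top set of a chain crosses every set of that chain peeled earlier, because its roots lie outside. Its length is therefore at least the sum of the amounts $p$ over these chains. A batch of $q'\ge1$ paths thus has charge at most $2(q'A+A)\le4q'A$.

Moreover, a chain is penalized only while $p\le A$, hence $O(\log n)$ times. A node lies in sets of $O(\log n)$ chains, and every batch through a non-root node penalizes one of them. A root is used no more often than its neighbor. □

The recorded paths of a trial therefore have congestion $O(\log^2n)$. The same holds for the output of a round, since its flow paths are disjoint. A second application bounds the congestion of all paths of PACK by some $C=O(\log^4n)$. Their lengths in the input state are at most $\Lambda+T_0<2\Delta$, so each has an active end.

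The first two items of PACK have charge $O(\Lambda n/r+T_4n/\sqrt r)=O(Q\Lambda)$. So do the penalties. We choose $\eta$ so that the total charge is at most $f\Delta/1000$.

**Lemma 4.** *Let $\mathcal P$ be a family of augmenting paths with congestion at most $C$, and let $\chi$ denote incidence vectors. Then*
$$x=\chi_M+\frac1{2C}\sum_{P\in\mathcal P}(\chi_{M\oplus P}-\chi_M)$$
*is a convex combination of matchings that cover $V(M)$.*

*Proof.* We check Edmonds' description of the matching polytope [21]. The vector is nonnegative. Its degree is one on $V(M)$ and at most $1/2$ elsewhere.

Let $U$ be an odd set and $d=d_M(U)$. If $d=1$, no path increases the number of matching edges inside $U$. In general, a path increases it by at most half the number of those $d$ nodes that it visits. So for $d\ge3$,
$$x(E[U])\le(|U|-d)/2+d/4\le(|U|-1)/2 .\qquad\square$$

### 4.3 Steps and scales

Consider a primal step. The paths are proper for the contracted blossoms, so they remain augmenting paths of congestion at most $C$. By Lemma 4, the number of free nodes falls by at least $Q/(2C)$.

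Each deleted blossom contributes at least $2z(B)$ to the length of some path. Hence $|z|$ falls by at most $Q\Delta$. By (3), the union of the matching and the paths has at most
$$1+C+\sum_P\bigl(d_{M\oplus P}(B)-1\bigr)$$
edges in $\delta(B)$. After the deletions its total slack is thus at most $(C+3)Q\Delta$. This bounds the new error.

A scale has $O(C\log n)$ primal steps. We take $\gamma=\Theta(C^2\log n)$ so large that together they add at most $g/100$ to the error and remove at most $g/100$ from $|z|$.

Now consider a dual step. After the extra slack is removed, paths between active roots are longer than $\Delta$, and paths from an active to a passive root are longer than $\Delta/2$. The search therefore does not halt.

No blossom contains an added node of a tail. A blossom containing a subdivision node contains the whole subdivided edge. Removing the added nodes thus leaves valid blossoms. The costs of unmatched edges and loops are unchanged, and their slacks are nonnegative.

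Let a matched edge have toll $t$, and hence charge $2t$. The slack of its middle edge never increases, because one end can be inner only as a child of the other. The same holds for the last edge of a tail. Adding up the changes along these paths gives two bounds:

- The cost of a matched edge or loop of $H$ changes by at most $2t$ over the whole step.
- If the edge lies on the tail of a free node $v$, then $y(v)$ rises by at least $\Delta/2-2t$.

So the step adds at most $0.001f\Delta$ to the error. By (1), it raises $|z|$ by at least $0.498f\Delta$. At most $n^{1/4}$ large blossoms grow at any time, so their duals gain at most $n^{1/4}\Delta/2\le f\Delta/40$ in total.

We can now analyze a scale. After item 1, all slacks with respect to $c$ are nonnegative, and $|z|\ge\mathrm{OPT}(c)-4g$. These duals are feasible for the subproblems, so $|z|$ is at most the sum of their optima. Each returned $y(v)$ exceeds $\bar y(v)$ by at most the error on its loop. Item 2 therefore gives a state with error at most $0.004g$ and $|z|\ge\mathrm{OPT}(c)-4.001g$.

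Let $\Sigma$ be the sum of $f\Delta$ over the dual steps so far. By (1),
$$\mathrm{OPT}(c)-4.011g+0.498\Sigma\le|z|\le\mathrm{OPT}(c)+0.014g+0.001\Sigma .$$
Thus $\Sigma\le9g$, and there are at most $9\gamma$ dual steps. At the end of the scale, both the error and the total dual of large blossoms are below $g/2$. Item 4 and its later reversal do not affect the error. Hence SOLVE is correct.

### 4.4 The main loop

For a perfect matching $N$,
$$\tilde c(N)-\tilde c(M)=s(N)+\sum_Bz(B)\,(|N\cap\delta(B)|-1).$$
If the truncation in (4) changes no term of this sum, then $c'(N)-c'(M)=c(N)-c(M)$. Otherwise both differences are at least $2g-g\ge1$.

So (4) preserves the set of perfect matchings whose cost is less than the optimum plus one. Initially this is the set of optimal matchings. Once $g<1$, it contains $M$.

An optimal matching of $H$ uses no loop. Loopless perfect matchings correspond to the sets of dual edges that have odd degree at each dual node. As the dual is cubic, their complements are its even subgraphs, which are the cuts of $G$. The algorithm therefore minimizes the weight of the uncut edges. We have proved the following.

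**Theorem 1.** *For a planar graph with integer weights, the algorithm returns a maximum cut, regardless of its random choices.*

## 5 Running-Time Analysis

### 5.1 The model captures most short paths

We need two inequalities for the forward search. The age of a node $p$ grows at rate $|\dot y(p)|$. The slack of an edge $pq$ between different top sets changes at rate $-\dot y(p)-\dot y(q)$. Inside a top set, slacks and age differences are constant. Integrating gives
$$\alpha_\theta(q)+s_0(pq)\le\alpha_\theta(p)+s_\theta(pq)\quad\text{if $q$ is not outer at time }\theta .\tag{6}$$

With distances measured at time zero, we also have
$$\alpha_\theta(p)+\mathrm{dist}(b,p)\le\alpha_\theta(b)\quad\text{if $p$ lies in a blossom with base }b .\tag{7}$$
Indeed, nodes of a surviving initial blossom have equal ages and distance zero, and so do mates. Along a forest edge from an outer to an inner node, (6) shows that age falls by at least $s_0$. Thus, if (7) holds for the current blossoms, it holds for all $p$ in the subtree of an outer set with base $b$. This covers every new blossom, and the inequality persists afterwards.

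Call an augmenting path *captured* if its image in $H'$ consists of a path of $Z$ and two outer parts that project to network paths from its ports to the sink, with length and costs summing to at most $\lambda'$.

**Lemma 5.** *Each augmenting path $P$ of length at most $\lambda$ is captured with probability $1-O(1/K)$.*

*Proof.* We exclude five events, each of probability $O(1/K)$.

*Contraction.* While $P$ is improper for an outer top set, the corresponding term in (2) grows at rate at least two. It never shrinks again. Since $P$ has length at most $T_0$ at time $L/2$, such times have measure at most $T_0/2$. We exclude the event that $\theta_2$ is one of them.

Any other blossom $B$ becomes a supernode with probability at most $z_2(B)/T_2$. These probabilities sum to at most $\lambda'/T_2$ over the blossoms for which $P$ is improper. We exclude this event too.

Now $P$ becomes a path $x_0,x_1,\dots$ of length at most $\lambda'$. By Lemma 1, whose first part also holds before edges are deleted, no deep supernode of odd index precedes one of even index. Let $x_i$ be the last deep one of even index, and $x_j$ the first of odd index.

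*Ages.* Let $pq$ be an unmatched edge of $P$, taken in either direction, from a supernode $x$ to a non-deep supernode $x'$. Let $b,b'$ be their bases. We claim that there is a walk from $b$ through $pq$ to $b'$ whose $s_0$-weight $\omega$ satisfies
$$\alpha_1(b')+\omega\le\alpha_1(b)+\beta(x,x'),\tag{8}$$
where the numbers $\beta(x,x')\ge0$ have sum $O(T_2)$.

If $x$ is not deep, follow $P$ and sum (6) at time $\theta_1$. All the slacks used in this way total at most $2\ell_1(P)\le2(\lambda'+10T_2)$.

If $x$ is deep, go from $b$ to $p$ by a shortest walk, and then continue as before. Let $\mu\le5T_2$ be the time that $p$ spends outside the forest during $[\theta_1,\theta_2]$. Inequality (7) at time $\theta_2$ gives
$$\alpha_1(p)+\mathrm{dist}(b,p)\le\alpha_1(b)+\mu .$$
It remains to bound the sum of the numbers $\mu$.

By symmetry, consider a deep $x$ of even index less than $i$. Let $P_x$ follow $P$ from $q$ to the base of the next deep supernode. Extend it, as in a lifting, to a node of that supernode that was outer at time $\theta_1$. Both end edges of $P_x$ are matched. Put
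$$F(\theta)=s_\theta(pq)+\ell_\theta(P_x)\ge0 .$$
By (2), on $[\theta_1,\theta_2]$ its derivative is $1-\dot y(p)$ if $p$ and $q$ lie in different top sets, and $1+\dot y(p)$ otherwise. It is thus nonnegative, and equals one while $p$ is outside the forest. Hence $\mu\le F(\theta_2)$.

By (3), $F(\theta_2)$ is the length in $H'$ of the part of $P$ between the two deep supernodes. These lengths sum to at most $\lambda'$. The supernodes $x_i$ and $x_j$ add at most $10T_2$. This proves the claim.

*Bands.* By (8), the band of $x'$ exceeds that of $x$ with probability at most $\beta(x,x')/T_3$. We exclude the union of these events. Then no edge of $P$ is deleted. Bands do not increase from $x_0$ to $x_{j-1}$, and they decrease only when leaving a deep supernode. The symmetric statement holds from the other root to $x_{i+1}$.

If $j=i+1$, the edge $x_ix_j$ is represented in $Z$, and we take it as the middle part. Otherwise, the supernodes of lowest band form a subpath containing $x_{i+1},\dots,x_{j-1}$. Its two neighbors are deep and have higher bands. They will be the ports.

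*Clusters.* In the latter case, telescope (8) from both ends of the subpath. We obtain a walk of weight at most $2T_3+O(T_2)\le3T_3$. It passes through all bases of the subpath and all ends, in its supernodes, of the edges of $P$ between supernodes.

Distances to $S$ vary by at most $3T_3$ along the walk. We exclude the event that it contains both near nodes and others. If no node is near, the walk avoids $S$ and lies in one component. If all are near, it stays at distance less than $T_4$ from a single node of $S$. By the peeling at that node, it lies in that node's group.

In both cases the walk lies in one cluster. This cluster is retained: before the root slacks were raised, groups with more than $r$ nodes were at distance at least $2\Lambda$ from all roots, so $P$ misses them. The middle part is therefore a path of $Z$.

*Outer parts.* Extend an outer part by its two leaves, and call it $P'$. Number its nodes from the free leaf, starting at zero. Its length is at most $\lambda'$ throughout the backward search.

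By (3), passing to an even prefix increases only the terms of blossoms containing the new end, each by at most $2z(B)$. Every even prefix thus has initial length at most $\lambda'+2T_2<3T_2$. Lengths stay nonnegative, so (2) shows that the end of the prefix has gained in $y$ by time $3T_2$. All even nodes of $P'$ are therefore outer from then on.

Each unmatched edge of $P'$ now has an outer end, so its slack cannot rise. While it joins different outer sets, its slack falls at rate two. Such times have total measure at most $\lambda'/2$. We exclude the event that $\sigma$ is one of them for either outer part.

Every odd node of $P'$ has an outer mate. It is therefore in the same outer set as that mate, or is the base of an inner set. So $P'$ projects to a network path, whose cost is at most the length of $P'$. □

We fix $K$ so that this probability is at least $0.9$.

### 5.2 The cost and success of a trial

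Sending a unit along a shortest residual path never decreases a residual distance to the sink. Hence $\rho(Y\mid X)$ is nondecreasing in $X$. The drop arcs give $0\le\rho(a\mid X)\le T_2$, and so $0\le I(a,b)\le T_2$.

Values therefore never decrease. Since the threshold falls by one rounding unit per iteration, a pair that is not live never becomes live.

**Lemma 6.** *A trial of size $q\le\tilde O(n)$ takes expected time $n^{1+o(1)}+\tilde O(qr)$.*

*Proof.* Building the model takes time $\tilde O(n)$. Ages can be read off from $y$ and the times at which nodes become outer. The flows take time $n^{1+o(1)}$, and each recorded path needs one search in a component of $Z$. It remains to implement the sampling.

Take a shortest-path tree towards the sink in the residual network for $X$. Reduce the costs so that tree arcs cost zero. Let $\mathcal N_u$ arise by sending one unit along the tree path from $u$. For ports $u,v$, the quantity $I(u,v)$ is the distance from $v$ to the sink in $\mathcal N_u$. We use this definition, which is symmetric, for all network nodes. The following identity is implicit in [24]:
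$$I(u,v)=\min\{I(x,x):x\text{ lies on the tree path between }u\text{ and }v\}.\tag{9}$$

To prove "$\le$", assume by symmetry that $x$ is an ancestor of $u$. In $\mathcal N_u$, node $v$ reaches every node between $u$ and $x$ at cost zero. After its last such node, a shortest path from $x$ in $\mathcal N_x$ is also a path of $\mathcal N_u$.

To prove "$\ge$", take a shortest path from $v$ in $\mathcal N_u$. Let $x$ be its last node on the tree path between $u$ and $v$. The remainder is a path of $\mathcal N_x$.

Tool 4 gives all values $I(x,x)$. For each of the polylogarithmically many multiples $\tau$ of $\varepsilon'$ up to $T_2+\varepsilon'$, delete the tree nodes with $I(x,x)\le\tau$. Color each terminal by the component of its port, using a private color if the port was deleted. By (9), two terminals have different colors exactly when $I\le\tau$.

Next, split the terminals by one bit of their color. Merge one side into a single free node, adding $\rho(a\mid X)$ to the slack at each merged terminal $a$. Remove the other side. One search gives $\min_a\{\rho(a\mid X)+D(a,b)\}$ for every removed terminal $b$.

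Doing this for all $\tau$, all bits and both sides identifies the terminals with a live partner in time $\tilde O(n)$. The live partners of a sampled terminal are then listed by one search in its component, in time $\tilde O(r)$. □

Let $\nu(\lambda)$ be the maximum number of node-disjoint augmenting paths of length at most $\lambda$.

**Lemma 7.** *There is a polylogarithmic $\psi$ such that a round returns at least $\min\{Q,\nu(\lambda)/\psi\}$ paths with high probability.*

*Proof.* Write $\nu=\nu(\lambda)$. A round always returns at least one path. It therefore suffices to show that a trial succeeds with constant probability when $q$ is at most a small constant times $\nu\varepsilon/(JT_2)$.

Fix $\nu$ disjoint paths. By Lemma 5, with probability at least $1/2$, some $\nu'\ge\nu/2$ of them are captured. Assume this, and let $Y$ be the multiset of their terminals. Their network paths are arc-disjoint, and their pairs satisfy
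$$\sum\rho(a,b\mid X)\le\rho(Y\mid X)\le\rho(Y)+T_2|X|.$$
Their middle parts are disjoint too, so Lemma 3 bounds their total gain in length by $O(JqT_2)$. Their values thus always sum to at most
$$\nu'\lambda'+O(JqT_2)\le\nu'(\lambda'+\varepsilon).$$
Hence some pair is live in every iteration.

Consider one iteration, and put $\zeta=\varepsilon/(6T_2)$. For the analysis, reveal the samples one at a time, penalizing each and adding it to $X$ immediately. Call a sample *spoiled* if its value just before its turn exceeds $\lambda'+2\varepsilon$. Let $p_i$ be the conditional probability that sample $i$ is spoiled, including an imaginary sample $q+1$. Then $p_1\le\dots\le p_{q+1}$.

The expected number of spoiled samples $i\le q$ with $p_i\le\zeta$ is at most $\zeta q$. With probability at least $1/2$, therefore, at most $2\zeta q$ samples are spoiled or $p_{q+1}>\zeta$.

In the first case, the cost of the flow in item 3 is at most the sum of the successive marginal costs. A spoiled pair contributes at most $3T_2$ altogether. Thus
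$$\sum_i v_i\le q(\lambda'+2\varepsilon)+6\zeta qT_2=q(\lambda'+3\varepsilon).$$
By (5), at least $q\varepsilon/(T_0+4\varepsilon)$ indices have $v_i\le\lambda'+4\varepsilon$. The trial succeeds.

In the second case, consider $\Phi=\sum_b\ln(2m_b)$, summed over the terminals with $m_b\ge1$ live partners. If $b$ loses a fraction $\varphi$ of its partners, its term falls by at least $\varphi/2$. The average fraction lost exceeds $\zeta$, and each term is $O(\log n)$. So $\Phi$ shrinks by a factor $1-\Omega(\zeta/\log n)$.

As $\Phi\ge\ln2$ throughout, the second case occurs only $O(\log^3n)$ times. With a large enough constant in $J$, the first case occurs with probability at least $1/2$. □

### 5.3 The total time

We claim that, with high probability, either PACK has stopped or $\nu(\lambda_i)\le n/2^i$ after the rounds with threshold $\lambda_i$. This is trivial for $i=0$.

Suppose that it holds for $i-1$ but fails for $i$. Since lengths only increase, each of the $R$ rounds returned at least $n/(2^i\psi)$ paths. In the state before these rounds, all of those paths have length at most $\lambda_{i-1}-\varepsilon$. Their congestion is at most $C$.

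By Lemma 4 and the linearity of (2), some matching $N$ covering $V(M)$ satisfies
$$\lambda_{i-1}(|N|-|M|)-\ell(N)\ge\frac{\varepsilon Rn}{2^{i+1}\psi C}.$$
The set $M\oplus N$ consists of disjoint augmenting paths and cycles. Only paths shorter than $\lambda_{i-1}$ contribute positively to the left side, each at most $T_0$. For $R>4\psi CT_0/\varepsilon$, this gives $\nu(\lambda_{i-1})>n/2^{i-1}$, a contradiction.

For $i=k$, the claim says that the phase raises $L$ by at least $T_0/2$. The expected number of rounds in PACK is thus $\tilde O(\Lambda/T_0)=\tilde O((n/Q)^{1/3})$.

The trial sizes in a round sum to at most a polylogarithmic factor times its output. Over all rounds they sum to $\tilde O(Q)$. By Lemma 6, PACK takes expected time
$$n^{1+o(1)}(n/Q)^{1/3}+\tilde O(Qr)=n^{4/3+o(1)}Q^{-1/3}.$$
Since $Q=\Omega(n^{1/4})$, this is at most $n^{5/4+o(1)}$.

The graph in a primal step is planar. We compute a maximum matching by Tool 2, and its Gallai–Edmonds decomposition by one search. The sets missed by maximum matchings arise by matching the barrier into distinct odd components and missing one arbitrary node in each remaining odd component [26]. Any set covered by a matching is covered by a maximum matching. One minimum-cost bipartite matching, computed by Tool 3, therefore selects the matching required in the step.

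A dual step needs one more search. Each call of SOLVE has polylogarithmically many scales and steps, and ends with $\tilde O(n^{1/4})$ searches. Apart from recursion, it takes expected time $n^{5/4+o(1)}$.

The recursion has depth at most five, since $(3/4)^5<1/4$. The graphs at each depth have total size $\tilde O(n_0)$. Edmonds' algorithm takes time $\tilde O(n^2)$ on each graph at the bottom, or $\tilde O(n_0^{5/4})$ in all.

It remains to control the size of the numbers. The costs (4) are $O(n_0g)$, so the main loop need only pass their leading $O(\log n_0)$ bits to SOLVE. It spends half the allowed error on this rounding. We also keep only $O(\log n_0)$ significant bits of each parameter.

Random reals are drawn from sufficiently fine grids of polynomial size. Each event excluded in Lemma 5 is a union of polynomially many intervals, so the estimates remain valid.

By the usual parity argument, a search adds at most one binary place. So does a sequence of searches from single nodes under fixed costs. Only polylogarithmically many steps and calls of SOLVE depend on one another. All numbers inside SOLVE thus have polylogarithmic length, as Tool 3 requires.

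The main loop has $O(\log(nW))$ iterations. Altogether we obtain our main result.

**Theorem 2.** *Let $G$ be a planar graph with $n$ nodes and integer edge weights of absolute value at most $W$. A Las Vegas algorithm computes a maximum cut of $G$ in expected time $n^{5/4+o(1)}\log(2W)$, counting operations on $O(\log(nW))$-bit numbers at unit cost.*

## 6 Algorithmic variants

The reduction from cuts was used only to obtain a planar matching instance of degree at most three.

**Corollary 1.** *In a planar graph with integer weights of absolute value at most $W$, a minimum-weight perfect matching, if one exists, can be found in expected time $n^{5/4+o(1)}\log(2W)$.*

*Proof.* Replace each node of degree $d>3$ by a path of $2d-1$ nodes with edges of cost zero. Attach its edges, in cyclic order, to the odd-numbered nodes. A perfect matching uses exactly one of these edges, and any one is possible. Add expensive loops and run the main loop. □

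As in [6], edges can be forced into the cut or kept out of it. It suffices to raise or lower their weights by $1+2\sum_e|w(e)|$. If the requirements can be met, a maximum cut meets them, and the time bound is unchanged.

**Corollary 2.** *For a planar graph with real weights and $0<\epsilon\le1$, a cut whose weight is within $\epsilon\max_e|w(e)|$ of the maximum can be found in expected time $n^{5/4+o(1)}\log(2/\epsilon)$.*

*Proof.* Round each weight to the nearest multiple of $\epsilon\max_e|w(e)|/(3n)$ and apply Theorem 2. The weight of each cut changes by at most half the permitted error. □

## 7 Conclusion

For integer weights, planar MAX-CUT and planar minimum-weight perfect matching can be solved exactly in expected time $n^{5/4+o(1)}\log(2W)$. The result is asymptotic, and we have not implemented the algorithm. We leave open whether it can be derandomized, and whether an exponent below $3/2$ is possible for exact solutions with arbitrary real weights.

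## References

1. Barahona, F., Grötschel, M., Jünger, M., Reinelt, G.: An application of combinatorial optimization to statistical physics and circuit layout design. Oper. Res. **36** (1988)
2. Hadlock, F.: Finding a maximum cut of a planar graph in polynomial time. SIAM J. Comput. **4** (1975)
3. Barahona, F.: Planar multicommodity flows, max cut, and the Chinese postman problem. In: Polyhedral Combinatorics, DIMACS Series 1 (1990)
4. Shih, W.K., Wu, S., Kuo, Y.S.: Unifying maximum cut and minimum cut of a planar graph. IEEE Trans. Comput. **39** (1990)
5. Lipton, R.J., Tarjan, R.E.: Applications of a planar separator theorem. SIAM J. Comput. **9** (1980)
6. Liers, F., Pardella, G.: A simple max-cut algorithm for planar graphs. Technical report, Universität zu Köln (2008)
7. Glass, M., Feder, M.: Maximum cut algorithms and upper bounds for planar and toroidal graphs. arXiv:2606.28478 (2026)
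8. Fang, Q., Shao, S., Wu, Y.: Eulerian-spanning set and coboundary operator: An investigation of maxcut beyond planar graphs. arXiv:2606.00725 (2026)
9. Gabow, H.N., Tarjan, R.E.: Faster scaling algorithms for general graph-matching problems. J. ACM **38** (1991)
10. Duan, R., Pettie, S., Su, H.H.: Scaling algorithms for weighted matching in general graphs. ACM Trans. Algorithms **14** (2018)
11. Mucha, M., Sankowski, P.: Maximum matchings in planar graphs via Gaussian elimination. Algorithmica **45** (2006)
12. OpenAI: Almost-linear-time maximum-cardinality matching in general graphs. Preprint, github.com/openai/math (2026)
13. Asathulla, M.K., Khanna, S., Lahn, N., Raghvendra, S.: A faster algorithm for minimum-cost bipartite perfect matching in planar graphs. In: SODA (2018)
14. Lahn, N., Raghvendra, S.: A faster algorithm for minimum-cost bipartite matching in minor-free graphs. In: SODA (2019)
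15. Chen, L., Kyng, R., Liu, Y.P., Peng, R., Probst Gutenberg, M., Sachdeva, S.: Maximum flow and minimum-cost flow in almost-linear time. In: FOCS (2022)
16. van den Brand, J., Chen, L., Kyng, R., Liu, Y.P., Peng, R., Probst Gutenberg, M., Sachdeva, S., Sidford, A.: A deterministic almost-linear time algorithm for minimum-cost flow. In: FOCS (2023)
17. Micali, S., Vazirani, V.V.: An $O(\sqrt{|V|}\,|E|)$ algorithm for finding maximum matching in general graphs. In: FOCS (1980)
18. Garg, N., Könemann, J.: Faster and simpler algorithms for multicommodity flow and other fractional packing problems. SIAM J. Comput. **37** (2007)
19. Clarkson, K.L.: Las Vegas algorithms for linear and integer programming when the dimension is small. J. ACM **42** (1995)
20. Tardos, É.: A strongly polynomial minimum cost circulation algorithm. Combinatorica **5** (1985)
21. Edmonds, J.: Maximum matching and a polyhedron with 0,1-vertices. J. Res. Nat. Bur. Standards **69B** (1965)
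22. Galil, Z., Micali, S., Gabow, H.N.: An $O(EV\log V)$ algorithm for finding a maximal weighted matching in general graphs. SIAM J. Comput. **15** (1986)
23. Bernstein, A., Nanongkai, D., Wulff-Nilsen, C.: Negative-weight single-source shortest paths in near-linear time. In: FOCS (2022)
24. Suurballe, J.W., Tarjan, R.E.: A quick method for finding shortest pairs of disjoint paths. Networks **14** (1984)
25. Fisher, M.E.: On the dimer solution of planar Ising models. J. Math. Phys. **7** (1966)
26. Lovász, L., Plummer, M.D.: Matching Theory. North-Holland (1986)
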